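# Proximal ADMM with Scalar Blocks: Convergence and Counterexamples Without the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Yashtini proved that the multi-block proximal ADMM (PADMM) generates a sequence of finite length under a parameter condition and the Kurdyka–Łojasiewicz (KŁ) property. We keep the parameter condition and ask how far the KŁ assumption can be removed when every block is a scalar with a positive proximal weight and a nonzero constraint column. The answer depends on the number $m$ of constraints. If $m=1$, every bounded sequence converges, for arbitrary lower semicontinuous blocks and any loss with Lipschitz derivative. Its length can nevertheless be infinite, even for $C^\infty$ data. For least squares with $C^\infty$ separable penalties and $m=2$, every bounded sequence converges if no two columns are parallel. If two are parallel and the columns have at least six directions, then some penalty, data vector and starting point give a bounded sequence with no limit. For $m\ge3$ and sufficiently many columns, such a counterexample exists for almost every matrix. The counterexamples can be built for every admissible choice of parameters.

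**Keywords** Nonconvex optimization · Proximal ADMM · Kurdyka–Łojasiewicz property · Separable penalties · Counterexamples

## 1 Introduction

This paper concerns the separable problem

$$\min_{x,y}\ \sum_{i=1}^p f_i(x_i)+h(y)\quad\text{s.t.}\quad Ax-y=0,\tag{1}$$

where the $x_i$ are real numbers and $A=[a_1,\dots,a_p]\in\mathbb R^{m\times p}$. The $f_i$ are proper and lower semicontinuous, and $h$ is smooth. The case $m=1$ describes agents sharing one resource. Another instance is penalized least squares,

$$\min_x\ \sum_{i=1}^p f(x_i)+\frac\mu2\|Ax-y_0\|^2,\qquad \mu>0.\tag{2}$$

The augmented Lagrangian of (1) is

$$\mathcal L^\alpha(x,y,z)=\sum_i f_i(x_i)+h(y)+\langle z,Ax-y\rangle+\frac\alpha2\|Ax-y\|^2,$$

and the PADMM of Yashtini [15] reads

$$\begin{aligned}
x_i^{k+1}&\in\arg\min_t\ \mathcal L^\alpha(x_{<i}^{k+1},t,x_{>i}^k,y^k,z^k)+\tfrac{q_i}2(t-x_i^k)^2,\quad i=1,\dots,p,\\
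y^{k+1}&\in\arg\min_y\ \mathcal L^\alpha(x^{k+1},y,z^k)+\tfrac12\|y-y^k\|_P^2,\\
z^{k+1}&=z^k+\alpha\beta(Ax^{k+1}-y^{k+1}).
\end{aligned}\tag{3}$$

Theorem 1 of [15] shows that this sequence has finite length, and hence converges, when a modified augmented Lagrangian decreases sufficiently and has the KŁ property. The whole-sequence results in [2,6,12,13] also rest on the KŁ property. Known failures of ADMM, such as those in [4,12,14], occur outside this descent regime.

For general smooth functions, descent alone does not imply convergence [1,8]. The classical examples use a specially shaped function of two variables. In (2), all nonlinearity lies in a function of one variable, so those examples do not show whether the KŁ assumption is needed there.

The closest positive result that we know is due to Park and Pego [9]. They use Sard's theorem to prove convergence of finite-valued solutions of a mass-conserving gradient flow with a smooth scalar nonlinearity. Hale and Raugel [5] and Brunovský and Poláčik [3] obtain convergence for smooth systems with one center direction. On the negative side, Poláčik and Rybakowski [10] construct nonconvergent solutions of semilinear heat equations, which likewise combine linear coupling with a pointwise nonlinearity.

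Our contribution consists of four results, all under the parameter condition of [15], with $q_i>0$ and $a_i\neq0$.

- For $m=1$, bounded sequences converge with no further assumption on the $f_i$ (Theorem 1).
- For $m=2$, a least squares loss and $C^\infty$ penalties, bounded sequences converge if no two columns are parallel (Theorem 2).
- For $m=1$ and $p=4$, the length can be infinite in a $C^\infty$ instance of (2) (Theorem 3). Thus the two conclusions of [15, Theorem 1] separate once the KŁ property is dropped.
- Under an explicit condition on $A$, convergence fails in a $C^\infty$ instance of (2) (Theorem 4). The condition holds for $m=2$ when two columns are parallel and there are at least six directions. It holds for almost every $A$ when $m\ge3$ and $p$ is large.

Section 2 collects preliminary facts, and Sect. 3 records the descent properties of (3). Section 4 proves convergence, and Sect. 5 constructs the counterexamples. Section 6 applies the results to design matrices, and Sect. 7 concludes.

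## 2 Notation and Preliminaries

We write $\Delta b_k=b_k-b_{k-1}$. A $C^\infty$ function is *flat* at $0$ if it vanishes there with all its derivatives. A *continuum* is a compact connected set with more than one point. We use three standard facts.

- If a bounded sequence in $\mathbb R^n$ has steps tending to zero, its cluster set is a point or a continuum.
- Every point of a continuum lies in arbitrarily small subcontinua [7, Ch. V].
- A Lipschitz function $G:\mathbb R\to\mathbb R$ maps the set where $G'$ is zero or undefined onto a null set.

Let $S^a_j$ be the class of scalar, vector or matrix sequences, defined for large $k$, such that for some $C$

$$\|\Delta^ib_k\|=O\big(k^{a-i}(\log k)^C\big),\qquad 0\le i\le j.$$

Put $S^a=\bigcap_jS^a_j$. These classes are shift invariant, exponents add under products, and $S^{-1}_j\subset S^0_{j+1}$. Sampling a function whose derivatives obey the same bounds gives a member of the class.

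**Lemma 1** (calculus)

(i) *If $b\in S^0_j$ stays in a compact convex subset of the open domain of a $C^\infty$ map $\Psi$, then $\Psi(b)\in S^0_j$.*

(ii) *Let $v_{k+1}=B_kv_k+b_k$, where $\|B_k\|\le\theta<1$, $B\in S^0_j$ and $b\in S^a_j$. Then $v\in S^a_j$.*

**Proof** For $j=0$, (i) is clear and (ii) follows by summing a geometric series. Both extend by induction on $j$. For (i), use $\Delta\Psi(b_k)=\Psi_1(b_k,b_{k-1})\Delta b_k$ with $\Psi_1$ smooth. For (ii), use $\Delta v_{k+1}=B_k\Delta v_k+(\Delta B_k)v_{k-1}+\Delta b_k$. □

**Lemma 2** (flat interpolation) *Let $t\ne0$ and $\delta>0$. Suppose that the real sequences $x_k-t/\log k$ and $g_k$ belong to $S^{-\delta}$. Then some $C^\infty$ function $\varphi$, flat at $0$, satisfies $\varphi(x_k)=g_k$ for all large $k$.*

**Proof** We first extend sequences to functions, as in [11, Ch. 4]. Take $\hat\theta\in C_c^\infty(-2\pi,2\pi)$ with $\sum_n\hat\theta(\xi+2\pi n)=1$. Its inverse Fourier transform $\theta$ equals $1$ at $0$ and vanishes at the other integers. Since $i\xi/(1-e^{-i\xi})$ is smooth on $(-2\pi,2\pi)$, we have $\theta^{(j)}=\Delta^j\theta_j$ for a Schwartz function $\theta_j$.

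Given $b\in S^{-\delta}$, extended by zero, put $b(s)=\sum_kb_k\theta(s-k)$. This function interpolates $b$, and

$$b^{(j)}(s)=\sum_k(\Delta^jb_k)\,\theta_j(s-k)=O(s^{-j-\delta/2}).$$

Each derivative of $\tilde b(w)=b(e^{1/w})$ is therefore $O(w^{-N}e^{-\delta/(2w)})$ as $w\downarrow0$, for some $N$. Extended by zero to $w\le0$, the function $\tilde b$ is $C^\infty$ and flat at $0$.

Apply this to the two given sequences to get $\tilde x$ and $\tilde g$. The map $X(w)=tw+\tilde x(w)$ is a diffeomorphism near $0$, and $\varphi=\tilde g\circ X^{-1}$ is as required. □

## 3 Augmented Lagrangian-Based Properties

With $\rho=1-|1-\beta|$ and $L$ as in A2 below, the constants of [15] become

$$c_3=\frac{2\beta\|P\|^2}{\alpha\rho^2},\qquad c_4=\frac{2\beta(\|P\|+L)^2}{\alpha\rho^2},\qquad c_5=\frac{|1-\beta|}{\alpha\beta\rho}.$$

The following assumptions are in force throughout.

A1. Each $f_i$ is proper and lower semicontinuous, and each $a_i$ is nonzero.

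A2. The gradient $\nabla h$ is $L$-Lipschitz. For a least squares loss, $L=\mu$.

A3. $\alpha>0$, $\beta\in(0,2)$, $q_i>0$, $P\succeq0$, and $2\lambda_{\min}(P)+\alpha-L>2(c_3+c_4)$.

Assumption A3 is the condition $\sigma>0$ of [15, Lemma 8] in the present setting. A *PADMM sequence* is any sequence $u^k=(x^k,y^k,z^k)$ satisfying (3). We put

$$r^k=Ax^k-y^k,\qquad s_k=\|\Delta u^k\|,\qquad F(x)=\sum_if_i(x_i)+h(Ax).$$

Define

$$g_i^k=-\langle a_i,z^{k-1}+\alpha r^{k-1}\rangle-(M\Delta x^k)_i,\qquad (Mv)_i=q_iv_i+\alpha\sum_{j\le i}\langle a_i,a_j\rangle v_j.\tag{4}$$

With $\bar q=\max_i(q_i+\alpha\|a_i\|^2)$, the minimality of $x_i^k$ gives

$$f_i(t)\ge f_i(x_i^k)+g_i^k(t-x_i^k)-\tfrac{\bar q}2(t-x_i^k)^2\qquad(t\in\mathbb R).\tag{5}$$

The other two updates give

$$\nabla h(y^k)+P\Delta y^k=z^{k-1}+\alpha r^k,\qquad \Delta z^k=\alpha\beta r^k.\tag{6}$$

In particular,

$$r^k=O(s_k),\qquad g_i^k+\langle a_i,z^k\rangle=O(s_k),\qquad \nabla h(y^k)-z^k=O(s_k).\tag{7}$$

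Fix $\epsilon_0>1$ with $2\lambda_{\min}(P)+\alpha-L>2\epsilon_0(c_3+c_4)$. The modified augmented Lagrangian of [15] is

$$V_k=\mathcal L^\alpha(u^k)+\epsilon_0c_5\|\Delta z^k\|^2+\epsilon_0c_3\|\Delta y^k\|^2=\mathcal L^0(u^k)+O(s_k^2).$$

Part (i) of the next lemma is from [15]. We recall its proof because we need it without coercivity.

**Lemma 3** (descent)

(i) *There is $\sigma>0$ such that $V_{k+1}+\sigma s_{k+1}^2\le V_k$ for $k\ge1$.*

(ii) *We have $V_k\ge F(x^k)$ for $k\ge1$. Hence $s_k\to0$ whenever $F(x^k)$ is bounded below.*

(iii) *If the sequence is bounded, then $s_k\to0$ and every cluster point is stationary: $-\langle a_i,z\rangle\in\partial f_i(x_i)$, $z=\nabla h(y)$ and $Ax=y$. The sequence is bounded if the $f_i$ are coercive and $h$ is bounded below.*

**Proof** (i) Adding the changes caused by the individual updates gives

$$\mathcal L^\alpha(u^{k+1})-\mathcal L^\alpha(u^k)\le-\sum_i\tfrac{q_i}2|\Delta x_i^{k+1}|^2-\big(\lambda_{\min}(P)+\tfrac{\alpha-L}2\big)\|\Delta y^{k+1}\|^2+\tfrac1{\alpha\beta}\|\Delta z^{k+1}\|^2.$$

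By (6), $z^k=(1-\beta)z^{k-1}+\beta(\nabla h(y^k)+P\Delta y^k)$. Take differences and use the convexity of $\|\cdot\|^2$ with weights $|1-\beta|$ and $\rho$. This gives

$$\tfrac1{\alpha\beta}\|\Delta z^{k+1}\|^2\le c_4\|\Delta y^{k+1}\|^2+c_3\|\Delta y^k\|^2+c_5\big(\|\Delta z^k\|^2-\|\Delta z^{k+1}\|^2\big).$$

Add $\epsilon_0$ times this inequality to the previous one.

(ii) By (6), $z^k-\nabla h(y^k)=\alpha(\beta-1)r^k+P\Delta y^k$. So A2 yields

$$\mathcal L^\alpha(u^k)-F(x^k)\ge\big(\alpha(\beta-1)+\tfrac{\alpha-L}2\big)\|r^k\|^2+\langle P\Delta y^k,r^k\rangle.$$

Since $\rho^2\le\rho\le\beta$, we have $c_5\|\Delta z^k\|^2\ge\alpha|1-\beta|\|r^k\|^2$ and $c_3\ge2\|P\|^2/\alpha$. Therefore $V_k-F(x^k)\ge(3\alpha/8-L/2)\|r^k\|^2$. The coefficient is positive, because A3 implies

$$4L^2<\alpha^2+2\alpha\|P\|-8\|P\|^2\le9\alpha^2/8.$$

(iii) The function $F$ is bounded below on bounded sets, so $s_k\to0$. Stationarity follows by passing to the limit in (5) and (7). In the coercive case, $F(x^k)\le V_1$ bounds $x^k$. Then $s_k\to0$, and (7) bounds $y^k$ and $z^k$. □

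## 4 Convergence

When $m=1$, we regard $y$ as one more scalar block, with $x_{p+1}=y$, $a_{p+1}=-1$, $f_{p+1}=h$ and $q_{p+1}=P$. Then (4) and (5) also hold for $i=p+1$, after enlarging $\bar q$, and $r^k=\sum_{i\le p+1}a_ix_i^k$.

**Lemma 4** (convergence of the multiplier suffices) *Let $\{u^k\}$ be a bounded PADMM sequence with $z^k\to z^*$. If $m=1$, or if $y^k$ converges, then $u^k$ converges.*

**Proof** Include the extra block when $m=1$. In both cases $\sum_ia_ix_i^k$ converges. The cluster set of $x_i^k$ is a compact interval $I_i$, and $g_i^k\to g_i^*:=-\langle a_i,z^*\rangle$.

By (5), $(g_i^k-g_i^l)(x_i^k-x_i^l)\ge-\bar q(x_i^k-x_i^l)^2$. Passing to the limit in $l$ gives

$$(g_i^k-g_i^*)(x_i^k-t)\ge-\bar q(x_i^k-t)^2\qquad(t\in I_i).$$

Hence $g_i^k=g_i^*$ exactly whenever $x_i^k\in\operatorname{int}I_i$.

Choose a cluster point $x^*$ for which $N=\{i:x_i^*\in\operatorname{int}I_i\}$ has the largest cardinality. By maximality, every nearby cluster point agrees with $x^*$ outside $N$.

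Suppose that $x^k\not\to x^*$, and fix a sufficiently small ball around $x^*$. Take $x^{k_l}\to x^*$, and let $k_l'>k_l$ be the next time the sequence is outside the ball. Along a subsequence, $v^l=x^{k_l'}-x^{k_l}$ tends to a vector $v\neq0$ that is supported on $N$ and satisfies $\sum_ia_iv_i=0$.

Sum (4) over $k_l<k\le k_l'$. This gives a vector $\lambda_l$ with $(Mv^l)_i=\langle a_i,\lambda_l\rangle$ for all $i\in N$. Thus $v^TMv^l=0$, and so $v^TMv=0$. This contradicts

$$v^TMv=\sum_i\big(q_i+\tfrac\alpha2\|a_i\|^2\big)v_i^2+\tfrac\alpha2\Big\|\sum_ia_iv_i\Big\|^2>0.\qquad\square$$

**Theorem 1** *Suppose that A1–A3 hold and $m=1$. Then every bounded PADMM sequence converges to a stationary point.*

**Proof** By Lemma 4, it suffices to show that $z^k$ converges. Sums run over $i\le p+1$.

*Step 1: a Lipschitz parametrization.* Let $\phi_i$ be the closed convex hull of $f_i+\frac{\bar q}2(\cdot)^2$. By (5), the two functions agree at $x_i^k$, and $g_i^k+\bar qx_i^k\in\partial\phi_i(x_i^k)$. The conjugate $\Phi_i$ of $\phi_i+\frac12(\cdot)^2$ has a $1$-Lipschitz derivative $X_i$. Put

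$$G_i(t)=t-(\bar q+1)X_i(t),\qquad Y_i(t)=tX_i(t)-\Phi_i(t)-\tfrac{\bar q+1}2X_i(t)^2.$$

At $t_i^k=g_i^k+(\bar q+1)x_i^k$, the functions $X_i,G_i,Y_i$ take the values $x_i^k$, $g_i^k$, $f_i(x_i^k)$.

Suppose that $\liminf z^k<\limsup z^k$. Since the $G_i$ are Lipschitz and $a_i\ne0$, we can choose $z^*$ strictly between these numbers with the following property: for every $i$, the derivative $G_i'$ exists and is nonzero at every solution of $G_i(t)=-a_iz^*$.

There is an infinite set $\mathcal K$ of indices with $z^k\le z^*<z^{k+1}$, along which each $t_i^k$ tends to a limit $t_i^*$. Then $G_i(t_i^*)=-a_iz^*$. Along $\mathcal K$, the iterates tend to $u^*=(x^*,z^*)$, where $x_i^*=X_i(t_i^*)$ and $\sum a_ix_i^*=0$. Put

$$D_k=\|u^k-u^*\|,\qquad e_k=V_k-\sum Y_i(t_i^*).$$

By Lemma 3, $e_k\downarrow0$ and $\sigma s_k^2\le e_{k-1}-e_k$.

*Step 2: an approximate gradient inequality.* Direct substitution gives, with the index $i$ omitted,

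$$Y(t)-Y(t^*)-\tfrac{G(t)+G(t^*)}2\big(X(t)-X(t^*)\big)=\tfrac{X(t)+X(t^*)}2(t-t^*)-\Phi(t)+\Phi(t^*).$$

The right side is $o(|t-t^*|^2)$, since $X=\Phi'$ is differentiable at $t^*$. Let $\kappa_i=X_i'(t_i^*)/G_i'(t_i^*)$ and $\gamma_i=g_i^k+a_iz^*$. As $D_k+s_k\to0$, we obtain

$$\begin{aligned}x_i^k-x_i^*&=\kappa_i\gamma_i+o(|\gamma_i|),\\ f_i(x_i^k)-Y_i(t_i^*)+a_iz^*(x_i^k-x_i^*)&=\tfrac12\kappa_i\gamma_i^2+o(\gamma_i^2).\end{aligned}\tag{8}$$

Write $\zeta=z^k-z^*$ and $\kappa=\sum\kappa_ia_i^2$. By (7), $\gamma_i+a_i\zeta=O(s_k)$. Using $r^k=\sum a_i(x_i^k-x_i^*)$ and completing squares, we find

$$e_k=\sum\kappa_i\big(\tfrac12\gamma_i^2+a_i\zeta\gamma_i\big)+O(s_k^2)+o(D_k^2)=-\tfrac12\kappa\zeta^2+O(s_k^2)+o(D_k^2).$$

Moreover, $r^k=O(s_k)$ and (8) give $\kappa\zeta=O(s_k)+o(D_k)$. Hence $\kappa\zeta^2=O(s_k^2)+o(D_k^2)$, whether or not $\kappa$ vanishes. So there is $C>0$ such that, for every $\eta>0$ and some $\varrho(\eta)>0$,

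$$e_k\le Cs_k^2+\eta D_k^2\qquad\text{whenever }D_k+s_k\le\varrho(\eta).\tag{9}$$

*Step 3: backward induction.* For $k\in\mathcal K$ we have $|z^{k+1}-z^*|\le s_{k+1}$, so (7) and (8) give $D_{k+1}=O(s_{k+1})$. Thus there is a constant $K$ such that

$$D_k\le K\sqrt{e_k}\tag{10}$$

for all large $k\in\mathcal K$. Let $\vartheta=\sqrt{2C/(2C+\sigma)}<1$. Enlarge $K$ so that $K(1-\vartheta)\ge\sigma^{-1/2}$, and set $\eta=1/(2K^2)$. Choose $k_1\ge1$ with $K\sqrt{e_k}+s_k\le\varrho(\eta)$ for all $k\ge k_1$.

Suppose that (10) holds at some $k>k_1$. Then (9) gives $e_k\le2Cs_k^2\le(2C/\sigma)(e_{k-1}-e_k)$, that is, $e_k\le\vartheta^2e_{k-1}$. Consequently

$$D_{k-1}\le D_k+s_k\le(K\vartheta+\sigma^{-1/2})\sqrt{e_{k-1}}\le K\sqrt{e_{k-1}}.$$

Since $\mathcal K$ is unbounded, (10) holds for every $k\ge k_1$. Hence $z^k\to z^*$, a contradiction. □

For two constraints we need a local criterion. Its proof measures near-critical values, in the spirit of Yomdin [16].

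**Lemma 5** (one effective variable) *Let $u^*$ be a cluster point of a bounded PADMM sequence, and let $\varphi$ be $C^3$ on a compact interval $I$. Suppose that, whenever $u^k$ lies in a fixed neighborhood $\mathcal N$ of $u^*$, there is $t_k\in I$ with*

$$|V_k-\varphi(t_k)|\le Cs_k^2,\qquad|\varphi'(t_k)|\le Cs_k.$$

*Then $u^k\to u^*$.*

**Proof** Let $s=2^{-l}\le1$. Divide $I$ into $O(s^{-1/2})$ pieces of length at most $s^{1/2}$. Between two points of one piece at which $|\varphi'|\le Cs$, linear interpolation gives $|\varphi'|\le C's$, with $C'$ independent of $s$. Hence $\varphi(\{|\varphi'|\le Cs\})$ is covered by $O(s^{-1/2})$ intervals of total length at most $\int_{\{|\varphi'|\le C's\}}|\varphi'|$.

Consider the indices $k\ge2$ with $u^k\in\mathcal N$ and $s/2<s_k\le s$. The intervals $(V_k,V_k+\sigma s_k^2)$ are disjoint and lie within $(C+\sigma)s^2$ of that cover. Summing over these indices gives

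$$\frac\sigma2\sum s_k\le\frac1s\int_{\{|\varphi'|\le C's\}}|\varphi'|+O(s^{1/2}).$$

The sum of the right side over $l$ is at most $2C'|I|+O(1)$. So the steps ending in $\mathcal N$ have finite total length. The sequence therefore cannot cross a fixed small annulus around $u^*$ infinitely often. □

**Theorem 2** *Suppose that A1–A3 hold, $m=2$, $h(y)=\frac\mu2\|y-y_0\|^2$, and the $f_i$ are $C^\infty$. If no two columns of $A$ are parallel, then every bounded PADMM sequence converges to a stationary point.*

**Proof** If $z^k$ converges, then so does $y^k$ by (7), and Lemma 4 applies. Suppose instead that the cluster set of $z^k$ is a continuum. It suffices to find a cluster point at which Lemma 5 applies.

We use the following reduction. Split the variables as $(t,v)$, and suppose that $\nabla_v^2\mathcal L^0$ is nonsingular at a cluster point. Solve $\nabla_v\mathcal L^0=0$ locally for $v=v(t)$, and put $R(t)=\mathcal L^0(t,v(t))$. By (7), $\nabla\mathcal L^0(u^k)=O(s_k)$. Nearby iterates therefore satisfy $v^k-v(t^k)=O(s_k)$, and so

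$$V_k=R(t^k)+O(s_k^2),\qquad\nabla R(t^k)=O(s_k).\tag{11}$$

The critical values of $-f_i'$ on a compact interval containing all $x_i^k$ form a compact null set $C_i$. Start with the cluster set of $z^k$, and consider $i=1,\dots,p$ in turn. Whenever $\langle a_i,z\rangle$ is nonconstant on the current continuum, pass to a subcontinuum on which it avoids $C_i$. At most one of these linear forms is constant on the final continuum. Hence there is a cluster point $u^*$ at which at most one $f_i''(x_i^*)$ vanishes.

Suppose that exactly one vanishes, say for $i=1$. Let $v$ consist of $x$, $y$ and the component of $z$ along $a_1$. For a null vector of $\nabla_v^2\mathcal L^0$, the $x_1$-row forces its $z$-component to vanish. The other rows then force all remaining components to vanish. Thus (11) holds with a scalar $t$, and Lemma 5 applies.

Suppose that none vanishes. Eliminating $v=(x,y)$ gives

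$$R(z)=\sum_i\psi_i(\langle a_i,z\rangle)+\text{a quadratic},$$

with smooth $\psi_i$. A small continuum of cluster points through $u^*$ projects injectively onto a continuum $\Gamma$ of critical points of $R$. By (11) and Lemma 5, it suffices to write $R=\varphi\circ\tau$ near some point of $\Gamma$, with $\varphi,\tau$ smooth, $\tau$ scalar and $\nabla\tau\ne0$.

*Case 1: some derivative of $R$ of positive order is nonzero somewhere on $\Gamma$.* Let $n\ge2$ be the least such order. Some derivative of order $n-1$ vanishes on $\Gamma$ and has a nonzero gradient at a point of $\Gamma$. After shrinking, $\Gamma$ is therefore a smooth arc along which the $n$th differential of $R$ is nonzero. Near an interior point of the arc, choose coordinates $(t,t')$ in which it is $\{t=0\}$. Then $R=\text{const}+t^nc(t,t')$ with $c\neq0$, and we take $\tau=t|c|^{1/n}$.

*Case 2: all derivatives of positive order vanish on $\Gamma$.* Differentiate $R$ three times along $a_i$, and once along $a_j^\perp$ for each $j\ne i$. This shows that $\psi_i^{(p+2)}$ vanishes on the interval $\langle a_i,\Gamma\rangle$. Shrink $\Gamma$ as before, now passing to the interiors of these intervals. We obtain a point of $\Gamma$ near which all the terms $\psi_i(\langle a_i,z\rangle)$ are polynomials, with at most one exception, say $i=1$. The derivative of $R$ along $a_1^\perp$ is then locally a polynomial with zero Taylor series, so it vanishes. We take $\tau=\langle a_1,z\rangle$. □

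## 5 Infinite Length and Nonconvergence

We construct a sequence first and fit the penalty to it. Two blocks, called *clocks*, tend to zero like $1/\log k$. Lemma 2 allows us to prescribe their gradients along the sequence.

Throughout this section, $\mu>0$ and parameters satisfying A3 are fixed but arbitrary. We also fix $\varepsilon>0$, and may assume that $\varepsilon<\min_iq_i$.

**Lemma 6** (a common penalty) *Let $f_i$ be $C^\infty$ on $[-\varrho_i,\varrho_i]$, where $0<\varrho_i\le\frac12$, with $f_i'(0)=0$ and $|f_i''|\le\varepsilon/5$. Suppose that, for all large $k$, a sequence satisfies $|x_i^k|\le\varrho_i/2$, $g_i^k=f_i'(x_i^k)$, and (6) with $h=\frac\mu2\|\cdot\|^2$. Then a translate of one of its tails is a PADMM sequence for an instance of (2) with $f\in C^\infty(\mathbb R)$ coercive and $|f''|\le\varepsilon$. All subproblems of that instance are strongly convex.*

**Proof** Take a smooth cutoff $0\le\chi\le1$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$, with $|\chi'|\le4$. Take a smooth coercive $\psi$ that vanishes on $[0,p+1]$ and satisfies $0\le\psi''\le\varepsilon$. Define

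$$f'(t)=\psi'(t)+\sum_i\chi\big((t-i)/\varrho_i\big)f_i'(t-i).$$

The terms have disjoint supports, so $|f''|\le\varepsilon$. Translate $x$ by $(1,\dots,p)^T$ and $y$ by $y_0=A(1,\dots,p)^T$. The translated sequence satisfies the optimality conditions of (3). These are sufficient, since $\varepsilon<q_i$. □

**Theorem 3** *Let $A=(1,1,1,1)$. There is an instance of (2), with $f\in C^\infty(\mathbb R)$ coercive and $|f''|\le\varepsilon$, that has a convergent PADMM sequence with $\sum_k\|\Delta x^k\|=\infty$.*

**Proof** Let $G(t)=e^{-1/t}$ for $t>0$ and $G(t)=0$ otherwise. Set $f_1'(t)=G(t)$ and $f_2'(t)=G(-t)$. Put $N=q_1+q_2+\alpha$, $\theta=q_1/N$, and

$$\eta_k=\frac{3+\sin\log k}{\log k},\qquad x_1^k=\eta_k+(1-\theta)\eta_k^2\delta_k,\qquad x_2^k=-\eta_k+\theta\eta_k^2\delta_k,$$

with $\delta_k$ to be chosen. Note that $\theta x_1^k-(1-\theta)x_2^k=\eta_k$.

By (4), the difference of the first two optimality conditions is $G(x_1^k)-G(-x_2^k)=-N\Delta\eta_k$. After division by $G(\eta_k)$, this reads

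$$\exp\frac{(1-\theta)\delta_k}{1+(1-\theta)\eta_k\delta_k}-\exp\frac{-\theta\delta_k}{1-\theta\eta_k\delta_k}=b_k:=-\frac{N\Delta\eta_k}{G(\eta_k)}.$$

Differentiation shows that $\eta\in S^0$, $G(\eta)\in S^{-1/4}$ and $1/G(\eta)\in S^{1/2}$. Thus $b\in S^{-1/2}$. The left side vanishes at $\delta_k=0$ and has derivative $1$ there. For large $k$, the implicit function theorem gives a solution $\delta_k=b_k\Psi(\eta_k,b_k)$ with $\Psi$ smooth. Hence $\delta\in S^{-1/2}$.

Starting from arbitrary values of $z$ and $y$ at a large index, define successively

$$\begin{gathered}
\lambda^{k-1}=-G(x_1^k)-(\alpha+q_1)\Delta x_1^k,\qquad z^k=\frac{z^{k-1}+\beta\lambda^k}{1+\beta},\qquad r^k=\frac{\Delta z^k}{\alpha\beta},\\
y^k=\frac{Py^{k-1}+z^{k-1}+\alpha r^k}{\mu+P},\qquad x_3^k=\frac1{\log k},\qquad x_4^k=r^k+y^k-x_1^k-x_2^k-x_3^k.
\end{gathered}$$

Then $r^k=Ax^k-y^k$ and $\lambda^k=z^k+\alpha r^k$. So (6) and the first two optimality conditions hold.

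By Lemma 1, the sequences $\lambda,z,r,y$ and $x_1+x_2$ belong to $S^{-1/4}$. The same is then true of $x_4^k+1/\log k$ and, by (4), of $g_3$ and $g_4$. Lemma 2 supplies flat functions $f_3',f_4'$ that satisfy the remaining two conditions.

All four $f_i'$ are flat at $0$ and $u^k\to0$, so Lemma 6 applies. While $\log k$ runs through $[2\pi n,2\pi(n+1)]$, the variation of $\eta_k$ is at least a constant times $1/n$. Thus $\sum|\Delta\eta_k|=\infty$, and hence $\sum\|\Delta x^k\|=\infty$. □

To destroy convergence, the clocks must move the other blocks back and forth along a curve of stationary points. The next lemma describes this motion.

**Lemma 7** (slow drift) *Consider the following recursion for a scalar $\tau_k$ and a vector $v_k$, with input $\omega_k=(w_k,d_k)\in\mathbb R^2$:*

$$\begin{aligned}\tau_{k+1}&=\tau_k+B_0d_k^3+B_1v_k+B_2\Delta\omega_{k+1},\\ v_{k+1}&=B_3v_k+B_4d_k^3+B_5\Delta\omega_{k+1}.\end{aligned}\tag{12}$$

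*Here the $B_i$ are $C^\infty$ functions of $(\tau_k,v_k,\omega_k,\Delta\omega_{k+1})$ near $0$. Suppose that $B_0(0)\ne0$, $B_1(0)=0$, and $B_3(0)$ has spectral radius less than $1$. Then every neighborhood of $0$ contains a solution, defined for large $k$, such that*

$$w_k=1/\log k,\qquad d\in S^{-1/3},\qquad\tau\in S^0,\qquad v\in S^{-1},$$

*and $\tau_k$ does not converge.*

**Proof** Choose a norm and a small closed ball on which $\|B_3\|\le\theta<1$ and all $\|B_i\|\le C$. Put $K=8C/(1-\theta)$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, and let $\Lambda=|B_0(0)|\int\chi^3$. Choose $\eta\in(0,1]$ with $\eta(1+K+C)\le\Lambda/4$. Shrink the ball so that $|B_0-B_0(0)|\le\eta$ and $\|B_1\|\le\eta$ on it.

For a small $\delta>0$ and signs $\varsigma_n$ to be selected, set

$$d_k=\delta k^{-1/3}\sum_n\varsigma_n\chi(\log k-n).$$

Then $d\in S^{-1/3}$ and $\Delta\omega_{k+1}=o(1/k)$, uniformly in the signs. Put $k_n=\lceil e^n\rceil$. Start from $(\tau,v)=0$ at $k_{n_0}$, where $n_0$ is large enough that $\|\Delta\omega_{k+1}\|\le\eta\delta^3/k$ thereafter.

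As long as the solution stays in the ball, $\|v_{k+1}\|\le\theta\|v_k\|+2C\delta^3/k$. For large $n_0$, induction gives $\|v_k\|\le K\delta^3/k$. Hence

$$|\Delta\tau_{k+1}-B_0(0)d_k^3|\le\frac{\Lambda\delta^3}{4k}.$$

Over $k_n\le k<k_{n+1}$, the sums of $1/k$ and of $\chi^3(\log k-n)/k$ tend to $1$ and $\int\chi^3$ as $n\to\infty$. For large $n_0$, the variation of $\tau$ on this range is therefore at most $2\Lambda\delta^3$. Its net change has size at least $\Lambda\delta^3/2$ and the sign of $\varsigma_nB_0(0)$.

Since $d_{k_n}=0$ for large $n$, we may choose $\varsigma_n$ after $\tau_{k_n}$ is known. Choose it so that the net change is negative exactly when $\tau_{k_n}\ge0$. Then $|\tau_{k_n}|\le2\Lambda\delta^3$ for all $n$, and $|\tau_k|\le4\Lambda\delta^3$ for all $k$. For small $\delta$ and large $n_0$, the solution never leaves the ball, and $\tau_k$ is not Cauchy.

We have shown that $\tau\in S^0_0$ and $v\in S^{-1}_0$. Suppose that $\tau\in S^0_j$ and $v\in S^{-1}_j$. By Lemma 1(i) and (12), $\Delta\tau\in S^{-1}_j$, so $\tau\in S^0_{j+1}$. Also $v\in S^0_{j+1}$, so the coefficients $B_i$ belong to $S^0_{j+1}$. Lemma 1(ii) gives $v\in S^{-1}_{j+1}$, completing the induction. □

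We say that $A$ satisfies *condition (C)* if there are two indices $i_1\neq i_2$, with complementary index set $J$, and a vector $e\ne0$ such that:

C1. The vector $e$ is orthogonal to $a_{i_1}$ and $a_{i_2}$.

C2. For some $j_0\in J$, the vector $\langle a_{j_0},e\rangle a_{j_0}$ is interior to the convex cone generated by the vectors $\langle a_j,e\rangle a_j$, $j\in J\setminus\{j_0\}$.

C3. The forms $\langle a_j,z\rangle^4$, $j\in J$, span the homogeneous quartics on $\mathbb R^m$.

**Theorem 4** *Let $A$ have nonzero columns and satisfy (C). There is an instance of (2), with $f\in C^\infty(\mathbb R)$ coercive and $|f''|\le\varepsilon$, that has a bounded PADMM sequence for which none of $x^k$, $y^k$, $z^k$ converges.*

**Proof** The blocks $i_1,i_2$ will be the clocks. We work with $h=\frac\mu2\|\cdot\|^2$ and abbreviate $a_0=a_{j_0}$. The cone in C2 lies in the half-space $\langle\cdot,e\rangle\ge0$, so $\langle a_0,e\rangle\ne0$. Put $\nu=a_0/\langle a_0,e\rangle$.

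*Step 1: the blocks in $J$.* By C2, the generators of the cone span $\mathbb R^m$, and $\langle a_0,e\rangle a_0$ is a strictly positive combination of all of them. For large $R$ there are therefore positive numbers $\kappa_j$, $j\in J\setminus\{j_0\}$, of order $R$, such that

$$H_+:=\mu^{-1}I+\sum_{j\in J\setminus\{j_0\}}\kappa_ja_ja_j^T\qquad\text{satisfies}\qquad H_+e=R\langle a_0,e\rangle a_0.$$

Set $\kappa_{j_0}=-R$ and $H=H_+-Ra_0a_0^T$. Then

$$\ker H=\mathbb Re,\qquad a_0^TH_+^{-1}a_0=1/R,\qquad\|H_+^{-1}\|=O(1/R).$$

For $a\perp e$ we also have $\langle\nu,H_+^{-1}a\rangle=0$ and $HH_+^{-1}a=a$.

Choose nonzero numbers $t_{i_1},t_{i_2}$, independent of $R$, so that $a_{i_1}$ is not a multiple of $n=t_{i_1}a_{i_1}+t_{i_2}a_{i_2}$. If the two columns are parallel, arrange that $n=0$. Otherwise take both numbers equal to $1$. Applying $H$ shows that $H_+^{-1}a_{i_1}\notin\operatorname{span}\{e,H_+^{-1}n\}$. So there is a vector $\ell$ with

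$$\langle\ell,e\rangle=\langle\ell,H_+^{-1}n\rangle=0,\qquad\langle\ell,H_+^{-1}a_{i_1}\rangle=1.$$

By C3, we can write $\langle\ell,z\rangle^3\langle\nu,z\rangle=\sum_{j\in J}\gamma_j\langle a_j,z\rangle^4$. For $j\in J$, let $f_j'$ be the local inverse at $0$ of $g\mapsto\kappa_jg+4\gamma_jg^3$. Fix $R$ so large that the numbers

$$f_j''(0)=1/\kappa_j\quad(j\in J),\qquad\lambda_i:=-\langle a_i,H_+^{-1}n\rangle/t_i\quad(i=i_1,i_2)$$

all have absolute value less than $\varepsilon/5$.

*Step 2: the iteration with frozen clocks.* Write $U=(x_J,y,z)$. Let $T(U,b)$ be one PADMM step for the blocks in $J$ under the constraint $\sum_Ja_jx_j-y+b=0$. We define $T$ near $0$ by the optimality conditions, so it is $C^\infty$ by the implicit function theorem. Let $T_U,T_b$ be its partial derivatives at $0$.

The equations $f_j'(x_j)=-\langle a_j,z\rangle$ and $\mu y=z$ define a state $U(z)$. It is a fixed point of $T(\cdot,b)$ exactly when it is feasible, that is, when

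$$b=Hz+3\langle\ell,z\rangle^2\langle\nu,z\rangle\ell+\langle\ell,z\rangle^3\nu.\tag{13}$$

The linear map $U\mapsto T_UU+T_bb$ is the PADMM step for the quadratic blocks $x_j^2/(2\kappa_j)$. Its fixed points are the states $U'(0)z$ with $Hz=b$. Since $\langle\nu,e\rangle=1$, the equation $Hz=\nu$ has no solution. Therefore

$$\ker(T_U-I)=\mathbb R\,U'(0)e,\qquad T_b\nu\notin W:=\operatorname{Im}(T_U-I).\tag{14}$$

For $b=0$, the objective $F$ of this quadratic problem is nonnegative. Indeed, minimizing it over all blocks except $j_0$ leaves $\frac12x_{j_0}^2(a_0^TH_+^{-1}a_0-1/R)=0$. By Lemma 3(ii), the steps tend to zero from every starting point, so $T_U^k(T_U-I)\to0$. Thus $T_U|_W$ has spectral radius less than $1$, and $W$ is complementary to $\ker(T_U-I)$.

*Step 3: moving the clocks.* For $\omega=(w,d)$, put

$$x_{i_1}=t_{i_1}w+d,\qquad x_{i_2}=t_{i_2}w.$$

The clocks contribute $b(\omega)=wn+da_{i_1}\in e^\perp$ to the constraint. The map $z\mapsto(\langle\nu,z\rangle,Hz)$ is an isomorphism onto $\mathbb R\times e^\perp$, and $\ell\in e^\perp$. Hence the equations

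$$\langle\nu,z\rangle=\tau,\qquad Hz+3\tau\langle\ell,z\rangle^2\ell=b(\omega)$$

have a unique smooth solution $z(\tau,w,d)$ near $0$. It satisfies

$$z(\tau,w,0)=\tau e+wH_+^{-1}n,\qquad\partial_dz(0)=H_+^{-1}a_{i_1}.\tag{15}$$

Thus $\langle\ell,z\rangle$ is $d$ times a smooth function that equals $1$ at the origin.

Let $U_*(\tau,\omega)=U(z(\tau,\omega))$. By (13), this is a fixed point of $T(\cdot,b(\omega)+\langle\ell,z\rangle^3\nu)$. Consequently

$$T(U_*,b(\omega))=U_*+d^3E(\tau,\omega),\qquad E\text{ smooth},\quad E(0)=-T_b\nu\notin W.\tag{16}$$

Now let the clocks follow a sequence $\omega_k$. The optimality conditions for $x_J$, together with (6), determine $U^{k+1}$ as a smooth function of $(U^k,\omega_k,\Delta\omega_{k+1})$. This function equals $T(U^k,b(\omega_k))$ when $\Delta\omega_{k+1}=0$.

Since $\partial_\tau U_*(0)=U'(0)e$, we may use the local coordinates $U^k=U_*(\tau_k,\omega_k)+v_k$ with $v_k\in W$. Taylor's formula and (16) put the recursion in the form (12). We have $B_1(0)=0$ and $B_3(0)=T_U|_W$, because $W$ is invariant under $T_U$. We have $B_0(0)\ne0$, because $E(0)\notin W$.

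Take the solution given by Lemma 7, in a neighborhood so small that the blocks in $J$ meet the size requirements of Lemma 6.

*Step 4: the penalties of the clocks.* By Lemma 1, the whole sequence $u^k$ belongs to $S^0$. So $\Delta u^k$ and $r^k$ belong to $S^{-1}$. By (15),

$$z^k-\tau_ke-w_kH_+^{-1}n\in S^{-1/3}.\tag{17}$$

For $i=i_1,i_2$, condition C1 removes the term $\tau_ke$ from (4). Hence both $g_i^k-\lambda_ix_i^k$ and $x_i^k-t_i/\log k$ belong to $S^{-1/3}$. Lemma 2 gives a flat $\varphi_i$ such that $f_i'(t)=\lambda_it+\varphi_i(t)$ satisfies $f_i'(x_i^k)=g_i^k$ for large $k$.

The clocks tend to zero and $|\lambda_i|<\varepsilon/5$, so Lemma 6 applies. By (17), $z^k$ does not converge. By (7), neither does $y^k$ or $x^k$. □

## 6 Applications

**Statistical learning.** In (2), $m$ counts observations and $p$ counts features. Fix $\mu>0$ and parameters satisfying A3. Call a design matrix $A$ *convergent* if every PADMM sequence for (2) converges, for every $y_0$ and every coercive $f\in C^\infty(\mathbb R)$.

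**Corollary 1** *Consider matrices $A\in\mathbb R^{m\times p}$ with nonzero columns.*

(i) *If $m=1$, then $A$ is convergent.*

(ii) *If $m=2$ and the columns span at least six distinct lines, then $A$ is convergent if and only if no two columns are parallel.*

(iii) *For each $m\ge3$ there is $p_0(m)$ such that, for $p\ge p_0(m)$, Lebesgue almost every $A$ fails to be convergent.*

**Proof** Sequences are bounded by Lemma 3(iii). Theorems 1 and 2 therefore give (i) and the sufficiency in (ii). For the remaining claims we verify (C).

In (ii), take two parallel columns as clocks, and let $e$ be orthogonal to them. Five other columns span five other lines. Their fourth powers are linearly independent by Vandermonde's determinant, which gives C3. The five vectors $\langle a_j,e\rangle a_j$ have distinct directions in an open half-plane, and a middle one gives C2.

In (iii), let $N=\binom{m+3}4$ and $p\ge N+2$. For almost every $A$, all $m\times m$ minors are nonzero. Since fourth powers of linear forms span the quartics, it is also true for almost every $A$ that any $N$ columns give a basis of fourth powers. Thus C3 holds for any choice of clocks.

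For large $p$, Ramsey's theorem gives $2m$ columns whose ordered $m\times m$ minors all have the same sign. Name them, in order,

$$v_0,\ v_1,\ b_1,\ v_2,\ b_2,\ \dots,\ b_{m-1},\ v_m.$$

Define $e$ by $\langle e,a\rangle=\pm\det(a,b_1,\dots,b_{m-1})$, choosing the sign so that $\langle e,v_0\rangle>0$. Since $m\ge3$, the columns $b_1,b_2$ exist and satisfy C1.

For $j\ge1$, the sign of $\langle e,v_j\rangle$ is $(-1)^{j-1}$. Cramer's rule gives $v_0=\sum_{j\ge1}(-1)^{j-1}t_jv_j$ with all $t_j>0$. Hence $v_0$ is interior to the cone generated by the vectors $\langle e,v_j\rangle v_j$, $j\geq1$, which proves C2. □

## 7 Concluding Remarks

For scalar blocks under A1–A3, the KŁ assumption of [15] is unnecessary for convergence when there is one constraint, although finite length can then fail. For smooth penalized least squares, it is also unnecessary for almost every design with two rows. From three rows on, it cannot simply be deleted for almost every design with sufficiently many columns. This remains so when the penalty has arbitrarily small curvature and every subproblem is strongly convex.

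The penalties in our counterexamples depend on the design and on the algorithm's parameters, and the starting points are specially chosen. We have not determined whether nonconvergence can occur from an open set of starting points. We also leave open whether Theorem 2 extends to nonsmooth penalties, and the least possible value of $p_0(m)$.

## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16 (2005)
2. Boţ, R.I., Nguyen, D.-K.: The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. Math. Oper. Res. 45 (2020)
3. Brunovský, P., Poláčik, P.: On the local structure of ω-limit sets of maps. Z. Angew. Math. Phys. 48 (1997)
4. Chen, C., He, B., Ye, Y., Yuan, X.: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program. 155 (2016)
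5. Hale, J.K., Raugel, G.: Convergence in gradient-like systems with applications to PDE. Z. Angew. Math. Phys. 43 (1992)
6. Li, G., Pong, T.K.: Global convergence of splitting methods for nonconvex composite optimization. SIAM J. Optim. 25 (2015)
7. Nadler, S.B.: Continuum Theory: An Introduction. Marcel Dekker (1992)
8. Palis, J., de Melo, W.: Geometric Theory of Dynamical Systems. Springer (1982)
9. Park, S., Pego, R.L.: Convergence and nonconvergence in a nonlocal gradient flow. J. Lond. Math. Soc. (2025)
10. Poláčik, P., Rybakowski, K.P.: Nonconvergent bounded trajectories in semilinear heat equations. J. Differ. Equ. 124 (1996)
11. Ruzhansky, M., Turunen, V.: Pseudo-Differential Operators and Symmetries. Birkhäuser (2010)
12. Themelis, A., Patrinos, P.: Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. SIAM J. Optim. 30 (2020)
13. Wang, Y., Yin, W., Zeng, J.: Global convergence of ADMM in nonconvex nonsmooth optimization. J. Sci. Comput. 78 (2019)
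14. Xu, K., Wang, X.: AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396 (2026)
15. Yashtini, M.: Multi-block nonconvex nonsmooth proximal ADMM: convergence and rates under Kurdyka–Łojasiewicz property. J. Optim. Theory Appl. 190 (2021). arXiv:2009.04014
16. Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. 264 (1983)
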